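# A degree lower bound for multichannel De Cock–De Moor identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P,Q,R$ solve the two discrete Lyapunov equations and the Sylvester equation attached to $A\in\mathbb R^{n\times n}$ and $A_2=A+VW^\top$, where $V,W$ have $m$ columns. For $m=1$, the De Cock–De Moor identity gives a relation of degree four among the entries of $P,Q,R$, their inverses and $(I+PQ)^{-1}$. We prove that for $m\ge2$ every polynomial in these entries that vanishes for all Schur-stable data, but not for all triples $(P,Q,R)$, has degree greater than $n/34$. For fixed $m$ and large $n$ such polynomials exist in degree $O(n\log n)$, so the bound is sharp up to a logarithm. The proof rests on a limitation of the case $m=1$: there, $R$, $PR^\top P^{-1}$ and $PQ$ satisfy no nontrivial polynomial matrix identity with constant coefficients and degree below $n/8$. In particular, no fixed polynomial in these matrices supplies the similarity behind the De Cock–De Moor identity.

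## 1 Introduction

What remains of the De Cock–De Moor identity when a process has more than one output? An innovation model with $n$ states and $m$ output channels is specified by $A\in\mathbb R^{n\times n}$ and $V,W\in\mathbb R^{n\times m}$. Its inverse has state matrix $A_2=A+VW^\top$. Let $P$ be the reachability Gramian of the model, $Q$ the observability Gramian of the inverse, and $R$ their cross Gramian. For $m=1$, whenever the inverses exist,

$$\sigma(P^{-1}RQ^{-1}R^\top)=\sigma\bigl((I+PQ)^{-1}\bigr).\tag{1}$$

Equation (1) can fail for $m\ge2$. This leaves room for a corrected formula, with further terms or with other products of the same matrices. We ask how complicated any such formula must be.

De Cock and De Moor (2004) posed (1) as Problem 9.1 of the Blondel–Megretski collection and reported its failure for several columns. Gillberg and Löfberg (2026) proved it by a kernel argument, constructed a similarity between the two matrices, and asked about higher-rank analogues. Humpherys (2026) gives another proof and a normal form.

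We obtain three results.

1. For $m\ge2$, every nontrivial polynomial relation among $P,Q,R$, their inverses and $(I+PQ)^{-1}$ that holds for all stable data has degree greater than $n/34$. For fixed $m$ and large $n$, degree $O(n\log n)$ suffices.
2. For $m=1$, the equality of spectra cannot be strengthened to a nontrivial matrix equation in the Gramians that is valid in all dimensions.
3. For $m\ge2$, no nontrivial equality of spectra is valid for all stable data in all dimensions.

The last two results concern rational formulas with constant coefficients that are defined for some model with $n=m=1$.

The argument uses the matrices $x=R$, $y=PR^\top P^{-1}$ and $h=PQ$. When the modes of a one-channel model are placed on widely separated time scales, these converge, in suitable coordinates, to the three components of

$$\pi(X,Y)=\Bigl((I+X)(I+Y)^{-1},\ (Y-I)^{-1}(I-X),\ (Y^2-I)^{-1}\Bigr).\tag{2}$$

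The triangular pairs $(X,Y)$ that arise satisfy no identity of low degree. A $2\times2$ block construction shows that $\pi$ creates no identity either. This excludes matrix equations for one channel. Differentiating a trace identity with respect to a weak second channel produces such a matrix equation, so trace identities are excluded for two channels. Averaging and direct sums then handle arbitrary polynomials.

Sections 3–5 prove the lower bounds and Section 6 the upper bound. Sections 7–8 discuss scope and consequences.

## 2 Statement

Call $(A,V,W)$ *stable* if $A$ and $A_2=A+VW^\top$ are Schur-stable. The equations

$$P=APA^\top+VV^\top,\qquad Q=A_2^\top QA_2+WW^\top,\qquad R=ARA_2+VW^\top\tag{3}$$

then have unique solutions.

Let $\mathcal T_n$ be the set of all real $n\times n$ triples $T=(P,Q,R)$ with $P,Q\succ0$ and $\det R\ne0$. No equation is imposed on $\mathcal T_n$. Let $\mathcal G_{n,m}\subset\mathcal T_n$ consist of the triples that solve (3) for stable data with $m$ columns. Appending zero columns gives $\mathcal G_{n,m}\subset\mathcal G_{n,m+1}$. All these sets are preserved by the coordinate changes

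$$(P,Q,R)\mapsto(GPG^\top,\ G^{-\top}QG^{-1},\ GRG^{-1}),\tag{4}$$

which conjugate each of

$$x=R,\qquad y=PR^\top P^{-1},\qquad h=PQ\tag{5}$$

by $G$. In coordinates with $P=I$, the matrices (5) are simply $R,R^\top,Q$.

A *relation* is a real polynomial in the entries of

$$P,\quad Q,\quad R,\quad P^{-1},\quad Q^{-1},\quad R^{-1},\quad (I+PQ)^{-1}\tag{6}$$

that vanishes on $\mathcal G_{n,m}$ but not on all of $\mathcal T_n$. Its coefficients may depend on $n$ and $m$, and it need not be invariant under (4). Write $d(n,m)$ for the least degree of a relation, with $d(n,m)=\infty$ if there is none. Taking traces in (1) gives $d(n,1)\le4$.

**Remark 1 (Conventions: expressions).** An *expression* is a formula built from real constants and noncommuting symbols $x,y,h$ by sums, products and inverses. It is evaluated at a triple through (5). It *vanishes on a set* if it is zero at every point of the set where all its inverses exist.

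An expression is *regular* if it is defined at the scalar triple

$$T(r)=\Bigl(1,\ \frac{r^2}{1-r^2},\ r\Bigr)\in\mathcal G_{1,1}$$

for some $r\in(0,1)$, and hence for all but finitely many such $r$.

An expression has *degree at most $d$* if it is a linear combination of products of at most $d$ of the seven letters $x^{\pm1},y^{\pm1},h^{\pm1},(1+h)^{-1}$. Such expressions are regular and are defined on all of $\mathcal T_n$. In this language, (1) compares $xh^{-1}y$ with $(1+h)^{-1}$.

**Theorem 2** (Degree of a relation, proved in Sections 5.1 and 6). *For all $n\ge1$ and $m\ge2$,*

$$d(n,m)>\frac n{34}.$$

*There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $2\le m\le\sqrt n$,*

$$d(n,m)\le336\,mn\log_2n.$$

**Theorem 3** (One channel: no matrix identity, proved in Section 4). *Let $p$ be a regular expression. Assume that either*

*(i) $p$ vanishes on $\mathcal G_{n,1}$ for every $n$, or*

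*(ii) $p$ has degree at most $d$ and vanishes on $\mathcal G_{n,1}$ for one $n>8d$.*

*Then $p(x,y,h)=0$ for all real square matrices $x,y,h$, of any common size, at which $p$ is defined.*

**Theorem 4** (Several channels: no spectral identity, proved in Section 5). *Let $m\ge2$, and let $p,q$ be regular expressions. Suppose that, for every $n$, $\sigma(p)=\sigma(q)$ at each triple of $\mathcal G_{n,m}$ where both are defined. Then, for every $n$, the same holds at each triple of $\mathcal T_n$ where both are defined.*

Here $\sigma$ denotes the multiset of eigenvalues. Identity (1) shows that Theorem 4 is false for $m=1$.

## 3 Modal triples and direct sums

A *modal datum* consists of vectors $v_i,w_j\in\mathbb R^m$ and positive numbers $\alpha_i,\beta_j$, $1\le i,j\le n$, with $\alpha_i\ne\beta_j$ for all $i,j$. It defines four matrices:

$$P_0=\Bigl[\frac{v_i^\top v_j}{\alpha_i+\alpha_j}\Bigr],\quad
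Q_0=\Bigl[\frac{w_i^\top w_j}{\beta_i+\beta_j}\Bigr],\quad
R_0=\Bigl[\frac{v_i^\top w_j}{\alpha_i+\beta_j}\Bigr],\quad
S=\Bigl[\frac{v_i^\top w_j}{\alpha_i-\beta_j}\Bigr].\tag{7}$$

**Lemma 5 (Modal triples).** *If $S$ is nonsingular, then*

$$(P,Q,R)=(P_0,\ S^{-\top}Q_0S^{-1},\ R_0S^{-1})\tag{8}$$

*solves (3) for stable data with $m$ columns.*

*Proof.* Put $A=\operatorname{diag}\frac{1-\alpha_i}{1+\alpha_i}$ and $B=\operatorname{diag}\frac{1-\beta_j}{1+\beta_j}$. Both are Schur-stable. Let $V$ have rows $\sqrt2\,v_i^\top/(1+\alpha_i)$, and let $W_0$ have rows $\sqrt2\,w_j^\top/(1+\beta_j)$. Entry by entry,

$$P_0-AP_0A=VV^\top,\qquad Q_0-BQ_0B=W_0W_0^\top,$$

$$R_0-AR_0B=VW_0^\top=SB-AS.$$

With $W=S^{-\top}W_0$, the last equality gives $A_2=SBS^{-1}$. The other three give (3). ∎

Let $\mathcal M_{n,m}\subset\mathcal G_{n,m}$ be the set of triples (8) that lie in $\mathcal T_n$, and let $\overline{\mathcal M}_{n,m}$ be its closure in $\mathcal T_n$. These sets also increase with $m$. The datum $\alpha=1+r$, $\beta=1-r$, $v=\sqrt{2\alpha}$, $w=1$ shows that $T(r)\in\mathcal M_{1,1}$.

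Direct sums can be approximated without adding channels.

**Lemma 6 (Direct sums).** *If $T\in\overline{\mathcal M}_{n,m}$ and $T'\in\overline{\mathcal M}_{n',m}$, then $T\oplus T'\in\overline{\mathcal M}_{n+n',m}$.*

*Proof.* We may assume that both triples are modal. Replace the datum $(\alpha',\beta',v',w')$ of $T'$ by $(t^2\alpha',t^2\beta',tv',tw')$. This leaves its four matrices (7) unchanged. Now concatenate the two data. For small $t>0$ the result is a modal datum, and the off-diagonal blocks of its four matrices are $O(t)$. Its triple therefore tends to $T\oplus T'$ as $t\to0$. ∎

## 4 The one-channel step

Let $J$ be the $n\times n$ matrix with ones on the first superdiagonal and zeros elsewhere, and put

$$K=(I+J)(I-J)^{-1}.$$

Thus $K$ is upper triangular, with entries $1$ on the diagonal and $2$ above it.

**Lemma 7 (Triangular limit).** *Let $\rho=\operatorname{diag}(\rho_1,\dots,\rho_n)$ with $0<\rho_k<1$, and set*

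$$X=\rho K^{-1},\qquad Y=\rho^{-1}K^{-1}.$$

*Then $\pi(X,Y)$ is a limit of simultaneous conjugates of tuples $(x,y,h)$ coming from $\mathcal M_{n,1}$.*

*Proof.* Take $v_k=w_k=1$, $\alpha_k=t^k(1+\rho_k)$ and $\beta_k=t^k(1-\rho_k)$. For small $t>0$ these $2n$ numbers are distinct, so the matrices (7) are nonsingular Cauchy matrices. The Gramians $P_0,Q_0$ are then positive definite, and the triple lies in $\mathcal M_{n,1}$.

Let $D_\alpha=\operatorname{diag}(2\alpha_k)$ and $D_\beta=\operatorname{diag}(2\beta_k)$. Inspecting entries as $t\to0$ gives

$$\begin{aligned}
D_\alpha P_0&\to K,& D_\alpha R_0&\to K+\rho=(I+X)K,& D_\alpha S&\to K+\rho^{-1}=(I+Y)K,\\
D_\beta Q_0&\to K,& D_\beta R_0^\top&\to K-\rho=(I-X)K,& D_\beta S^\top&\to \rho^{-1}-K=(Y-I)K.
\end{aligned}$$

All six limits are nonsingular. By (8),

$$\begin{aligned}
D_\alpha xD_\alpha^{-1}&=(D_\alpha R_0)(D_\alpha S)^{-1},\\
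D_\alpha yD_\alpha^{-1}&=(D_\alpha P_0)(D_\beta S^\top)^{-1}(D_\beta R_0^\top)(D_\alpha P_0)^{-1},\\
D_\alpha hD_\alpha^{-1}&=(D_\alpha P_0)(D_\beta S^\top)^{-1}(D_\beta Q_0)(D_\alpha S)^{-1}.
\end{aligned}$$

Passing to the limit gives (2). ∎

Let $p$ be an expression defined at $T(r)$. Then $\widetilde p=p\circ\pi$ is a formula in $X,Y$ that is defined at the scalars $(r,1/r)$. Expanding each inverse in a Neumann series gives

$$\widetilde p=\sum_{j\ge0}\widetilde p_j(\xi,\eta),\qquad \xi=X-r,\quad\eta=Y-1/r,\tag{9}$$

where $\widetilde p_j$ is a homogeneous noncommutative polynomial of degree $j$. The series converges for matrices $\xi,\eta$ of any size and sufficiently small norm.

**Lemma 8 (Low-order terms).** *If $p$ vanishes on $\mathcal M_{n,1}$, then $\widetilde p_j=0$ for all $j<n$.*

*Proof.* Fix a diagonal matrix $\delta$ and take $\rho=rI+s\delta$ in Lemma 7, with $s\ne0$ small. The matrices $X,Y$ are upper triangular, with diagonal entries close to $r$ and $1/r$. Hence $\widetilde p(X,Y)$ is defined, and it is zero by continuity.

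Conjugation by $\operatorname{diag}(s^{-1},\dots,s^{-n})$ fixes $\rho$ and replaces $J$ by $sJ$. After this conjugation,

$$\xi=s(\delta-2rJ)+O(s^2),\qquad \eta=-sr^{-2}(\delta+2rJ)+O(s^2).$$

Suppose that the first nonzero term of (9) has degree $j<n$. The coefficient of $s^j$ shows that $q(\delta,J)=0$ for every diagonal $\delta$, where

$$q(a,b)=\widetilde p_j\bigl(a-2rb,\ -r^{-2}(a+2rb)\bigr).$$

The linear substitution is invertible, so $q$ is a nonzero polynomial.

For $0\le l\le j$, only words containing exactly $l$ letters $b$ contribute to entry $(1,l+1)$ of $q(\delta,J)$. The word $a^{i_0}ba^{i_1}\cdots ba^{i_l}$ contributes $\delta_1^{i_0}\delta_2^{i_1}\cdots\delta_{l+1}^{i_l}$. Different words give different monomials. Every coefficient of $q$ is therefore zero, a contradiction. ∎

Although $\pi$ has only two arguments, its values contain three arbitrary matrices as diagonal blocks.

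**Lemma 9 (Doubling).** *Let $x,y,h$ be $k\times k$ matrices with $h$ nonsingular. There are $2k\times2k$ matrices $X,Y$ such that $\pi(X,Y)$ is block upper triangular, with diagonal blocks $(x,y,h)$ and $(-y,-hxh^{-1},h)$.*

*Proof.* Put $y'=-hxh^{-1}$ and

$$Y=\begin{pmatrix}0&I+h^{-1}\\ I&0\end{pmatrix},\qquad
\widehat x=\begin{pmatrix}x&2I-x+y\\0&-y\end{pmatrix},\qquad
\widehat y=\begin{pmatrix}y&2I+y+y'\\0&y'\end{pmatrix}.$$

Then $Y^2-I=h^{-1}\oplus h^{-1}$, so $Y+I$ and $Y-I$ are nonsingular. Block multiplication gives

$$\widehat x(I+Y)=\begin{pmatrix}2I+y&2I+y+xh^{-1}\\-y&-y\end{pmatrix}=2I-(Y-I)\widehat y.$$

For $X=\widehat x(I+Y)-I$ we obtain $\pi(X,Y)=(\widehat x,\widehat y,h\oplus h)$. ∎

*Proof of Theorem 3.* We use the hypotheses only on the subset $\mathcal M_{n,1}$ of $\mathcal G_{n,1}$. This stronger form is needed in Section 5.

In case (i), Lemma 8 shows that the series (9) is zero. In case (ii), it shows that $\widetilde p_j=0$ for $j\le8d$, and Lemma 15 in the Appendix again makes the whole series zero. For each matrix size, the entries of $\widetilde p(X,Y)$ are thus rational functions that vanish near $(rI,r^{-1}I)$. They vanish wherever $\widetilde p$ is defined.

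Fix $k$. The $k\times k$ tuples at which $p$ is defined form a nonempty Zariski-open set. The map $(x,y,h)\mapsto(-y,-hxh^{-1},h)$ is rational and has a rational inverse. Hence, for a dense set of tuples, $h$ is nonsingular and $p$ is defined at both diagonal blocks in Lemma 9.

For these tuples $\widetilde p(X,Y)$ is defined, and its upper left block is $p(x,y,h)$. So $p(x,y,h)=0$ on a dense set, and by continuity on the whole domain of $p$. ∎

## 5 A second channel, differentiation, and the lower bound

**Proposition 10 (Trace identities).** *Let $p$ be regular. Assume either that $\operatorname{tr}p$ vanishes on $\mathcal M_{\nu,2}$ for every $\nu$, or that $p$ has degree at most $j$ and $\operatorname{tr}p$ vanishes on $\mathcal M_{\nu,2}$ for one $\nu>8(j+1)$. Then $\operatorname{tr}p$ vanishes on $\mathcal T_k$ for every $k$.*

*Proof.* We show that $\operatorname{tr}p$ does not depend on $P$ or $Q$, and then evaluate it on diagonal triples.

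*1. A weak second channel.* Take a triple of $\mathcal M_{\nu,1}$ at which $p$ is defined. In its modal datum, replace $v_i$ by $(v_i,\sqrt\varepsilon\,z_i)$ and $w_i$ by $(w_i,0)$, where $z\in\mathbb R^\nu$ and $\varepsilon\ge0$. The new triple lies in $\mathcal M_{\nu,2}$. Its matrices $Q,R$ are unchanged, while $P$ increases by

$$\varepsilon\Bigl[\frac{z_iz_l}{\alpha_i+\alpha_l}\Bigr]_{i,l}.$$

As $z$ varies, these directions span the symmetric matrices. Hence the derivative of $\operatorname{tr}p$ with respect to $P$ vanishes on $\mathcal M_{\nu,1}$. Exchanging the roles of $v$ and $w$ gives the same conclusion for $Q$.

*2. The derivatives are expressions.* Write $E^*=PE^\top P^{-1}$. This operation reverses products, preserves traces, exchanges $x$ and $y$, and fixes $h$.

Every symmetric variation of $P$ has the form $\dot P=EP$ with $E=E^*$. It induces

$$\dot x=0,\qquad\dot y=Ey-yE,\qquad\dot h=Eh.$$

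Every symmetric variation of $Q$ has the form $\dot Q=P^{-1}E$ with $E=E^*$. It induces $\dot x=\dot y=0$ and $\dot h=E$.

In either case, the product and inverse rules and cyclicity of the trace express the derivative of $\operatorname{tr}p$ as $\operatorname{tr}(Ep')$, where the expression $p'$ does not depend on the dimension. With $q=p'+p'^*$, the derivative is $\frac12\operatorname{tr}(Eq)$. After adding $0\cdot p$ if necessary, $q$ is defined at exactly the same triples as $p$. In particular, $q$ is regular.

The derivative of each of the seven letters is a sum of products of $E$ with at most two letters. For the letter $(1+h)^{-1}$ this uses $h(1+h)^{-1}=1-(1+h)^{-1}$. Thus, if $p$ has degree at most $j$, then $q$ can be taken of degree at most $j+1$.

By Step 1 with $E=q$, we have $\operatorname{tr}q^2=0$ on $\mathcal M_{\nu,1}$. Since $P^{-1/2}qP^{1/2}$ is symmetric, $q=0$ there. The stronger form of Theorem 3 now gives $q=0$ on triples of every order.

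*3. Diagonal triples.* By Step 2, the rational function $\operatorname{tr}p$ on $\mathcal T_k$ depends only on $R$. Call it $\varphi(R)$.

Let $p$ be defined at $T(r)$. Lemma 6 gives $T(r)^{\oplus\nu}\in\overline{\mathcal M}_{\nu,2}$, so $\nu\,p(T(r))=0$. Hence $p$ vanishes at all sums $T(r_1)\oplus\dots\oplus T(r_k)$, with finitely many values of the $r_i$ excluded, and at their images under (4).

The corresponding matrices $R=G\operatorname{diag}(r_i)G^{-1}$ contain a nonempty open set. Therefore $\varphi=0$. ∎

*Proof of Theorem 4.* Apply Proposition 10 to $p^l-q^l$ for each $l\ge1$. Equality of all power traces gives equality of the spectra. ∎

### 5.1 Proof of the lower bound in Theorem 2

Suppose that $m\ge2$, that $f$ is a relation of degree $d$, and that $n\ge34d$.

*1. Reduction to traces.* A coordinate change (4) acts linearly on each matrix in (6). Composing $f$ with such a change, we may assume that $f$ is nonzero at some triple with $P=I$.

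On the slice $P=I$, regard $f$ as a polynomial in the five matrix arguments $Q,Q^{-1},(I+Q)^{-1},R,R^{-1}$. Average $f^2$ over simultaneous conjugation of these arguments by $O(n)$. The average vanishes at the triples of $\mathcal G_{n,m}$ in the slice, and it is positive at some triple of the slice.

We use the first fundamental theorem for the orthogonal group (Procesi, 1976, Theorem 7.1): the polynomial invariants of a tuple of matrices under simultaneous orthogonal conjugation are generated by traces of words in the matrices and their transposes. These generators are homogeneous. The average is therefore a linear combination of products of traces, each product having total word length at most $2d$.

Replace $R,R^\top,Q$ in these words by $x,y,h$. This extends the average to a function $F$ on $\mathcal T_n$ that is invariant under (4). Every triple is equivalent to one with $P=I$, so

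$$F=0\ \text{ on }\overline{\mathcal M}_{n,2},\qquad F\not\equiv0\ \text{ on }\mathcal T_n.\tag{10}$$

*2. Additive coordinates.* Fix $T_*=T(1/2)$. Let $\mathcal L_j$ be the space of functions $\operatorname{tr}p$ on $\bigcup_k\mathcal T_k$, where $p$ has degree at most $j$ and $p(T_*)=0$. These spaces are finite-dimensional and nested, and $\mathcal L_0=0$. Their elements are additive under direct sums and vanish at every $T_*^{\oplus k}$.

Choose a basis $\tau=(\tau_1,\tau_2,\dots)$ of $\mathcal L_{2d}$ that contains a basis of each $\mathcal L_j$, $j\le2d$. The *weight* of $\tau_i$ is the least $j$ with $\tau_i\in\mathcal L_j$.

On $\mathcal T_n$, the trace of a word of length $j$ differs by a constant from an element of $\mathcal L_j$. Hence $F=\Phi(\tau)$ for a polynomial $\Phi$ whose monomials have total weight at most $2d$. By (10), $\Phi$ is not constant.

Let $s\ge1$ be the ordinary degree of $\Phi$. Among its monomials with $s$ factors and nonzero coefficient, choose one of largest total weight, say $\tau_{i_1}\cdots\tau_{i_s}$. Let $j_l$ be the weight of $\tau_{i_l}$, and put $\nu_l=17j_l$. Then

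$$\nu_l>8(j_l+1),\qquad \sum_l\nu_l\le34d\le n.$$

*3. Extraction of one coefficient.* By Proposition 10, no nonzero element of $\mathcal L_{j_l}$ vanishes on $\mathcal M_{\nu_l,2}$. Evaluations at points of this set therefore span the dual of $\mathcal L_{j_l}$. So there is a finitely supported signed measure $\mu_l$ on $\overline{\mathcal M}_{\nu_l,2}$ with

$$\int\tau_{i_l}\,d\mu_l=1,\qquad \int\tau_i\,d\mu_l=0\quad\text{for every other }\tau_i\text{ of weight at most }j_l.\tag{11}$$

Adding a point mass at $T_*^{\oplus\nu_l}$ does not affect (11), so we may also give $\mu_l$ total mass zero.

Take $T_l$ in the support of $\mu_l$, and pad $T_1\oplus\dots\oplus T_s$ to order $n$ with copies of $T_*$. Lemma 6 and (10) give

$$\Phi\bigl(\tau(T_1)+\dots+\tau(T_s)\bigr)=0.$$

Expand the left side and integrate against $\mu_1\otimes\dots\otimes\mu_s$. A term that omits some $T_l$ integrates to zero. Every other term is a multiple of a product $\prod_l\tau_{i'_l}(T_l)$ and comes from a monomial of $\Phi$ with $s$ factors.

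By (11), such a term contributes only if, for each $l$, either $i'_l=i_l$ or $\tau_{i'_l}$ has weight greater than $j_l$. Maximality of the total weight forces $i'_l=i_l$ for all $l$. The integral is thus a positive integer multiple of the chosen nonzero coefficient. This contradiction proves $d>n/34$. ∎

## 6 A relation of degree $O(mn\log n)$

We construct about $n^2/2$ functions of logarithmic degree that are independent on $\mathcal T_n$. On solutions of (3) they depend on only $O(mn)$ parameters.

*Proof of the upper bound in Theorem 2.* Define words in $x,y$ by

$$u_1=1,\qquad u_{2i}=xu_i,\qquad u_{2i+1}=yu_i,$$

and put

$$g_{ij}=(u_ie_1)^\top Q\,(u_je_1),\qquad1\le i\le j\le n.$$

These are $N=n(n+1)/2$ polynomials in the entries of $P,P^{-1},Q,R$. Each has degree at most $\ell=6\lfloor\log_2n\rfloor+1$.

*1. Independence on $\mathcal T_n$.* Take $P=I$ and

$$R=\sum_{2i\le n}e_{2i}e_i^\top+\sum_{2i+1\le n}e_ie_{2i+1}^\top,$$

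where $i\ge1$ in both sums. Induction gives $u_ie_1\in e_i+\operatorname{span}\{e_j:j<i\}$. Thus $u_1e_1,\dots,u_ne_1$ form a basis, and they still do after a small perturbation that makes $R$ nonsingular.

For this $R$, the map $Q\mapsto g=(g_{ij})$ is a linear isomorphism from the symmetric matrices to $\mathbb R^N$. Consequently $\Psi(g)\not\equiv0$ on $\mathcal T_n$ for every nonzero polynomial $\Psi$.

*2. Few parameters on solutions of (3).* Suppose that $A$ has distinct real eigenvalues, and diagonalize it by (4). The formula for $g_{ij}$ keeps its form, with $e_1$ replaced by $e=Ge_1$. So $g$ is a fixed rational function of the eigenvalues of $A$, the transformed $V,W$, and $e$. These are

$$\kappa=2n(m+1)\le3mn\le3n^{3/2}$$

variables.

Apply Cramer's rule to (3), and once more to $P^{-1}$. The entries of $P,P^{-1},Q,R$ then have a common nonzero denominator $\Delta$, and both $\Delta$ and the numerators have degree $O(n^3)$. The implied constant is absolute.

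Put $t=16\kappa$. If $\deg\Psi\le t$, then $\Delta^{\ell t}\Psi(g)$ is a polynomial in the $\kappa$ variables of degree $O(n^3\ell t)$. This is less than $n^5$ for large $n$. These polynomials therefore lie in a space of dimension at most $n^{5\kappa}$.

*3. Counting.* For large $n$, the space of polynomials $\Psi$ of degree at most $t$ has dimension

$$\binom{N+t}{t}\ge\Bigl(\frac Nt\Bigr)^t\ge\Bigl(\frac{\sqrt n}{96}\Bigr)^{16\kappa}>n^{5\kappa}.$$

Hence some $\Psi\ne0$ satisfies $\Delta^{\ell t}\Psi(g)\equiv0$.

As a rational function of $(A,V,W)$, $\Psi(g)$ vanishes on a nonempty open set, and so it vanishes on $\mathcal G_{n,m}$. By Step 1 it is a relation. Its degree is at most $t\ell\le48mn\cdot7\log_2n$. ∎

## 7 Domain and multichannel scope

Stability is not essential to Theorem 2. A polynomial in the matrices (6) is a rational function of $(A,V,W)$. If it vanishes on a nonempty open set of data, it vanishes wherever (3) is uniquely solvable and the inverses exist. The relation of Section 6 therefore holds on that whole domain.

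For the same reason, the lower bound cannot be avoided by an open hypothesis, such as a small update or $\operatorname{rank}VW^\top=m$. When $m\ge2$ and $n\ge34d$, an equation of degree $d$ in (6) that fails somewhere on $\mathcal T_n$ holds only on a proper algebraic subset of the data.

The theorems do not exclude identities on such subsets. Independent scalar channels, for example, still satisfy (1). The theorems also do not exclude inequalities.

Relations exist beyond the range $m\le\sqrt n$. The triple is a rational function of $A$ and of $\binom VW\binom VW^{\!\top}$. For $m\le2n$, the latter matrix ranges over a set of dimension $2nm-\binom m2$, whereas $\dim\mathcal T_n=2n^2+n$. Hence $d(n,m)$ is finite whenever $m\le2n$ and

$$2nm-\binom m2<n^2+n.$$

This includes $m=2$ with $n\ge3$, and every $m\le(2-\sqrt2)n$.

## 8 Consequences

Gillberg and Löfberg (2026, Proposition 12) realize (1), when $A$ and $A_2$ have disjoint spectra, by the similarity $Z=b(A)^{-1}P$. Here $b(z)=\det(zI-A_2)/\det(I-zA_2)$. Writing $Z=\zeta P$, the intertwining equation becomes

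$$\zeta\,xh^{-1}y=(1+h)^{-1}\zeta.\tag{12}$$

Their factor $\zeta=b(A)^{-1}$ uses the state matrices, although (1) mentions only the Gramians. No regular expression in the Gramians can replace it.

**Corollary 11 (No similarity from a Gramian expression).** *Let $\zeta$ be a regular expression. Assume either that (12) holds on $\mathcal G_{n,1}$ for every $n$, or that $\zeta$ has degree at most $d$ and (12) holds on $\mathcal G_{n,1}$ for one $n>8(d+3)$. Then $\zeta=0$ wherever it is defined.*

*Proof.* By Theorem 3, equation (12) holds for arbitrary matrices at which both sides are defined. The spectra of $xh^{-1}y$ and $(1+h)^{-1}$ are disjoint at $x=y=h=I$, and hence on a dense set. There the Sylvester equation (12) has only the zero solution. Continuity completes the proof. ∎

For several channels, independent traces can be varied freely in large dimension.

**Corollary 12 (Independent variation of traces).** *Let $m\ge2$, and let $p_1,\dots,p_k$ be regular. Assume that no nontrivial linear combination of $\operatorname{tr}1,\operatorname{tr}p_1,\dots,\operatorname{tr}p_k$ vanishes on $\bigcup_n\mathcal T_n$. Then, for all sufficiently large $n$, the values of $\theta=(\operatorname{tr}p_1,\dots,\operatorname{tr}p_k)$ on $\mathcal G_{n,m}$ contain a nonempty open subset of $\mathbb R^k$.*

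*Proof.* Regard $\theta$ as a rational function of the two-channel modal datum. Suppose that $c\in\mathbb R^k$ annihilates the range of its differential at all such data, of every order. Then $c^\top\theta$ is constant on each $\mathcal M_{\nu,2}$. By Lemma 6 the constant is $\nu\gamma$, where $\gamma=c^\top\theta(T(r))$ for a fixed $r$ at which all $p_i$ are defined. Proposition 10, applied to $\sum_i c_ip_i-\gamma$, gives $c=0$.

There are therefore $k$ modal data at which the ranges of the differentials together span $\mathbb R^k$. Join these data, and any number of scalar data, one at a time as in Lemma 6. The joined matrices depend smoothly on the data and on $t$, including at $t=0$, where $\theta$ is additive. The spanning property thus persists for small $t$ at each step. At the final datum, $\theta$ is a submersion. ∎

## 9 Remarks

**Remark 13 (The classical cross Gramian).** The three Gramians of one single-input single-output system satisfy the matrix equation $R^2=PQ$ (Fernando and Nicholson, 1983). The Gramians in (3) involve two different state matrices. By Theorem 3, no equation of that kind holds for them in all dimensions, even though the trace identities implied by (1) do.

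**Remark 14 (Relation to previous work).** The counterexamples reported by De Cock and De Moor (2004) refute the particular formula (1). Theorems 2 and 4 apply to every replacement in the stated classes. We know of no earlier degree bound for these triples.

Several of the tools are classical.

- Separation of time scales is standard in systems theory.
- The end of Lemma 8 is the staircase argument for polynomial identities (Amitsur and Levitzki, 1950).
- Lemma 9 is modelled on induction from a subgroup of index two, as in the Schreier technique (Lewin, 1969).
- Step 1 of Proposition 10 adapts the fact that equations of a secant variety are singular along the original variety.
- Section 6 combines an annihilator count, in the manner of Heintz and Schnorr (1980), with spanning by words of logarithmic length, an idea found in Klep and Špenko (2016).

The main new ingredient is the limit (2), together with the proof that it satisfies no identity.

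## 10 Conclusion

The least degree of a relation among the matrices (6) is at most four for one channel. For any fixed number $m\ge2$ of channels and large $n$, it lies between $n/34$ and $O(n\log n)$. Multichannel Gramians thus remain algebraically constrained, but no relation of bounded degree persists as $n$ grows. For one channel, (1) cannot be strengthened to a similarity given by a fixed regular expression in the Gramians.

We have not determined whether the logarithm is necessary, or whether relations cease to exist near $m=(2-\sqrt2)n$.

## Appendix A. Order of vanishing

**Lemma 15.** *If $p$ has degree at most $d$ and $\widetilde p_j=0$ for all $j\le8d$, then the series (9) is zero.*

*Proof.* Define spaces of rational functions of one variable by

$$\mathcal R_k=\Bigl\{\frac{a(z)}{(z^3-z)^k}:\ a\in\mathbb R[z],\ \deg a\le4k\Bigr\}.$$

They are nested, they satisfy $\mathcal R_k\mathcal R_l\subset\mathcal R_{k+l}$, and $\dim\mathcal R_k=4k+1$.

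Under $\pi$, each of $x^{\pm1},y^{\pm1}$ becomes a product of a function of $X$ and a function of $Y$, both in $\mathcal R_1$. The letters $h,h^{-1},(1+h)^{-1}$ become $(Y^2-1)^{-1}$, $Y^2-1$ and $1-Y^{-2}$, which lie in $\mathcal R_2$. Thus $\widetilde p$ is a linear combination of products

$$f_1\cdots f_l,\qquad f_i\in\mathcal R_{k_i},\qquad\sum_ik_i\le2d,\tag{13}$$

where each $f_i$ is evaluated at $X$ or at $Y$.

For $z_0\in\{r,1/r\}$ and $i\ge0$, put

$$\phi_i^{z_0}(z)=(z-z_0)^i\Bigl(\frac{z_0^3-z_0}{z^3-z}\Bigr)^{\lceil i/4\rceil}.$$

The functions with $0\le i\le4k$ lie in $\mathcal R_k$ and vanish to distinct orders at $z_0$. They therefore form a basis of $\mathcal R_k$. Note that $\phi_0^{z_0}=1$.

For a word $\omega$ in $\xi,\eta$, form $\widehat\omega$ by replacing each maximal run $\xi^i$ by $\phi_i^{r}(X)$ and each maximal run $\eta^i$ by $\phi_i^{1/r}(Y)$. As a power series,

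$$\widehat\omega=\omega+\text{terms of higher degree}.\tag{14}$$

Every product (13) is a linear combination of series $\widehat\omega$ with $|\omega|\le8d$. To see this, use induction on $l$, the empty product being $1$. If two adjacent factors have the same argument, merge them. Otherwise, expand each factor in the basis above. A resulting term that contains some $\phi_0=1$ is a product (13) with fewer factors. Every other term is a multiple of some $\widehat\omega$ with $|\omega|\le4\sum_ik_i\le8d$.

Hence $\widetilde p=\sum_{|\omega|\le8d}c_\omega\widehat\omega$. If some coefficient were nonzero, let $j$ be the least length of a word with $c_\omega\ne0$. Then (14) would give $\widetilde p_j=\sum_{|\omega|=j}c_\omega\omega\ne0$, contrary to the hypothesis. ∎
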